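\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\bm{c}}
\newcommand{\dc}{d_{\mathrm{c}}}

\begin{document}

\title{Gaussian equivalence without smoothness:\\ a Berry--Esseen theorem for the hidden manifold model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvable models of learning from structured data rely on the pre-activations of a network being jointly Gaussian even though its inputs are not. For the hidden manifold model, this is the Gaussian Equivalence Property (GEP) of Goldt, M\'ezard, Krzakala and Zdeborov\'a. Existing error bounds for the GEP require a regular non-linearity, which excludes the sign function used in the original experiments. Here we prove the GEP at the optimal rate $N^{-1/2}$, with no logarithmic loss and uniformly over convex sets, for non-linearities that may be discontinuous everywhere. The feature matrix is deterministic: it needs a bounded norm and a constant bound on the overlaps of its rows. We also give a necessary and sufficient condition for the GEP for square-integrable non-linearities, and show that the original balance condition is not sufficient. Finally, we extend the GEP to students whose width grows with the input dimension.
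\end{abstract}

\maketitle

\section{Introduction}

The inputs of a learning problem often have fewer degrees of freedom than they have components. The hidden manifold model (HMM) of Goldt, M\'ezard, Krzakala and Zdeborov\'a~\cite{hmm} describes this situation by mapping a Gaussian vector in $D$ dimensions linearly to $N$ dimensions and applying a non-linear \emph{folding function} $f$ to each component. A student network sees the resulting input, while the teacher that provides the label sees the latent vector.

The analysis of the model rests on the Gaussian Equivalence Property (GEP), Property~III.1 of Ref.~\cite{hmm}. It asserts that the $K$ pre-activations of the student and the $M$ pre-activations of the teacher become jointly Gaussian as $N,D\to\infty$, provided the weights obey an infinite family of balance conditions. It was derived by computing moments up to order four, and rigorous versions followed~\cite{get,hulu,ms}.

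The quantitative versions differentiate $f$. They therefore do not apply to $f=\mathrm{sgn}$, which is the standard choice in the experiments of Ref.~\cite{hmm}. The difficulty comes from the manifold itself. When $D<N$, the Gaussian vector that is being folded has a singular covariance, so there is no independent noise with which to smooth the jumps of $f$.

\subsection{Main results}

Our main result, Theorem~\ref{thm:main} in Sec.~\ref{sec:rate}, is a Berry--Esseen theorem for the HMM. It bounds the error of the Gaussian approximation on every convex set by a constant times the largest normalised student weight. This is $\mathcal O(N^{-1/2})$ for bounded weights, and for $f=\mathrm{sgn}$ we show that the rate is optimal for every admissible feature matrix. The theorem needs no continuity or symmetry of $f$, no randomness of the features, no balance condition and no assumption on the teacher.

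Sec.~\ref{sec:further} determines the range of validity of the GEP. Theorem~\ref{thm:iff} replaces the balance conditions by two conditions that are necessary and sufficient. An explicit example shows that the GEP can fail for balanced weights if $f$ has a quadratic component. Theorem~\ref{thm:wide} lets $K$ and $M$ grow. For ReLU folding and evenly spread weights, it bounds the squared Wasserstein error by $\mathcal O(K(K+M)/N)$, which is sharp for $M\le K$. All proofs are in the appendices.

\subsection{Further related work}

\paragraph*{Rigorous Gaussian equivalence.} The closest result is the Gaussian Equivalence Theorem of Goldt \emph{et al.}~\cite{get}. It treats deterministic features and a three times differentiable $f$, and controls smooth test functions of one-dimensional projections. It reaches the rate $N^{-1/2}$ under additional conditions on the weights, and its authors note that Lipschitz $f$ can be treated at a worse rate. It does not assume a bounded norm. On the other hand, its bound contains the sum of the fourth powers of all overlaps divided by $\sqrt N$, which diverges if every component has one strongly correlated neighbour. That work also pointed out the special role of the second Hermite coefficient. Hu and Lu~\cite{hulu} proved a quantitative central limit theorem for smooth odd $f$ and Gaussian features, and deduced universality of the training and test errors. Montanari and Saeed~\cite{ms} extended universality to non-convex problems. Wen \emph{et al.}~\cite{wen} used Wiener chaos expansions to study the failure of Gaussian equivalence for random features with $N\asymp D^2$.

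\paragraph*{Normal approximation of Gaussian functionals.} The GEP is a non-stationary relative of the Breuer--Major theorem~\cite{bm}. Nourdin, Peccati and Yang obtained the optimal rate in that theorem, also over convex sets, for absolutely continuous functions with $f,f'\in L^4$ and absolutely summable correlations~\cite{npy1,npy2}. Neither hypothesis is available here, since the absolute correlations in one row typically add up to order $\sqrt N$.

\paragraph*{Origin of the methods.} The product of heat flows in Appendix~\ref{app:main} comes from the semigroup proof of the Brascamp--Lieb inequality~\cite{cll,cdp}. We apply it to complex exponentials. Removing a loss by feeding a first bound back into the argument follows Refs.~\cite{sy,npy2}. Theorem~\ref{thm:iff} builds on the fourth moment theorem~\cite{np,pt}. Theorem~\ref{thm:wide} combines a martingale embedding, as in Ref.~\cite{emz}, with a transport argument in the manner of Ref.~\cite{lnp}.

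\section{The model and its local fields}

Let $F\in\RR^{N\times D}$ be a deterministic feature matrix with $\sum_rF_{ir}^2=D$. We write $e_i=(F_{ir})_r/\sqrt D$ for its normalised rows and $U_{ij}=e_i\cdot e_j$ for their overlaps. Given a latent vector $\vc\sim\mathcal N(0,I_D)$, the input has components $f(u_i)$, where $u_i=e_i\cdot\vc$ and $f$ is measurable. The \emph{local fields} of the student and the teacher are
\begin{equation}
\lambda^k=\frac1{\sqrt N}\sum_{i=1}^Nw_i^kf(u_i),\quad k\le K,\qquad
\nu^m=\frac1{\sqrt D}\sum_{r=1}^D\tilde w_r^mc_r,\quad m\le M.
\end{equation}
We set $X=(\lambda,\nu)$ and let $G$ be the Gaussian vector with the same mean and covariance. As in Ref.~\cite{hmm}, we use the order parameters
\begin{equation}
W^{k\ell}=\frac1N\sum_iw_i^kw_i^\ell,\qquad
\Sigma^{k\ell}=\frac1N\sum_{i,j}w_i^kU_{ij}w_j^\ell,\qquad
T^{mn}=\frac1D\sum_r\tilde w_r^m\tilde w_r^n .
\end{equation}
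Expand $f=\sum_{q\ge0}\mu_qh_q$ in orthonormal Hermite polynomials. Since $\EE[h_q(u_i)h_{q'}(u_j)]=\delta_{qq'}U_{ij}^q$, the covariance of the student fields is
\begin{equation}\label{eq:Q}
Q^{k\ell}=\sum_{q\ge1}\frac{\mu_q^2}{N}\sum_{i,j}w_i^kU_{ij}^qw_j^\ell .
\end{equation}

Our bounds depend on the student through one number. Let $\Pi$ be the orthogonal projector onto the span of $w^1,\dots,w^K$ in $\RR^N$, and put
\begin{equation}
\eps=\max_i\sqrt{\Pi_{ii}} .
\end{equation}
For a single unit, $\eps=\max_i|w_i|/|w|$. If the weights are bounded and the eigenvalues of $(W^{k\ell})$ are bounded below, then $\eps=\mathcal O(\sqrt{K/N})$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\section{Gaussian equivalence at the optimal rate}
\label{sec:rate}

\subsection{Statement of the theorem}

We assume that, for some $\kappa\ge1$ and $0<\rho<1$,
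\begin{equation}\label{eq:F}
\|U\|\le\kappa,\qquad |U_{ij}|\le\rho\quad(i\ne j),
\end{equation}
and that, after multiplication by a constant,
\begin{equation}\label{eq:f}
|f(x)-f(y)|\le1+|x-y|\qquad(x,y\in\RR).
\end{equation}
Every sum of a bounded measurable function and a Lipschitz function is of this type. We measure the error by
\begin{equation}
\dc(X,G)=\sup_{A}|\PP(X\in A)-\PP(G\in A)|,
\end{equation}
where $A$ runs over the convex Borel subsets of $\RR^{K+M}$.

\begin{theorem}[Berry--Esseen theorem for the HMM]\label{thm:main}
Assume \eqref{eq:F} and \eqref{eq:f}, and at least one of the following:
\begin{enumerate}
\item[(i)] $\rho\le1/25$;
\item[(ii)] for some $R$, the function $f$ is $R$-Lipschitz on $(-\infty,-R]$ and on $[R,\infty)$.
\end{enumerate}
Then for all $N$ and $D$, and all student and teacher weights,
\begin{equation}
\dc(X,G)\le C\eps,
\end{equation}
where $C$ depends only on $f,\kappa,\rho$ and $K+M$.
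\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\subsection{Discussion}

Case (i) covers every bounded measurable folding function. Its assumptions on $F$ hold for Hadamard matrices, and with high probability for normalised Gaussian rows when $N/D$ is bounded. Case (ii) covers the sign, step and ReLU functions and all quantisers with finitely many intervals, for any $\rho<1$. In both cases the overlaps may be of order one, as they are for neighbouring outputs of a convolution.

The rate cannot be improved. Take $f=\mathrm{sgn}$, $K=1$ and $w_i=\pm1$, so that $\eps=N^{-1/2}$. Then $\lambda$ lies almost surely on a lattice of spacing $2/\sqrt N$. Its variance lies between two positive constants by Eq.~\eqref{eq:V} below, so the Gaussian gives mass at least $c/\sqrt N$ to an open interval between two lattice points. Hence
\begin{equation}
cN^{-1/2}\le\dc(X,G)\le CN^{-1/2}
\end{equation}
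for every feature matrix that satisfies \eqref{eq:F}.

Convex sets are what is needed for classification. If student and teacher have sign hidden units, the event that they disagree is a disjoint union of boundedly many orthants and faces of orthants. Their probability of disagreement thus equals its Gaussian prediction up to $\mathcal O(\eps)$.

The proof reveals $\vc$ gradually along a Brownian path. At each time, we compare the true model with one in which the noise not yet revealed is independent between components. The jumps of $f$ then affect both models in the same way, and only the off-diagonal entries of $U$ appear in the error. Lemma~\ref{lem:pairs} bounds this error by weighted \emph{second} moments of the derivative of the smoothed folding function. These can be integrated in time even if $f$ is discontinuous.

\section{Further analytical results}
\label{sec:further}

\subsection{When exactly does the GEP hold?}

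Ref.~\cite{hmm} assumes $U_{ij}=\mathcal O(D^{-1/2})$ for $i\neq j$, with $D/N$ fixed. This allows $\|U\|$ to diverge, so it is not covered by \eqref{eq:F}. It does imply
\begin{equation}\label{eq:weak}
\max_{i\ne j}|U_{ij}|\to0,\qquad\max_i\sum_jU_{ij}^2=\mathcal O(1),
\end{equation}
and this is all that the next theorem asks of $F$. Define the $D\times D$ matrices $\Lambda^k=N^{-1/2}\sum_iw_i^ke_ie_i^\top$.

\begin{theorem}[Criterion for the GEP]\label{thm:iff}
Let $N\to\infty$ with $K,M\ge1$ fixed. Assume \eqref{eq:weak} and that $W^{kk}$ and $\Sigma^{kk}$ are bounded. Let $f$ be square-integrable for the Gaussian measure, with $\mu_q\ne0$ for some $q\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every sequence of teachers with bounded $T^{mm}$, all subsequential limits in law of $X-\EE X$ are Gaussian.
\item[(b)] For every $k$, $\ \max_i|w_i^k|/\sqrt N\to0$ and $\mu_2\|\Lambda^k\|\to0$.
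\end{enumerate}
The implication (b)$\Rightarrow$(a) holds for every square-integrable $f$, and the covariance of each limit is the limit of the covariances.
\end{theorem}

The proof is given in Appendix~\ref{app:iff}. Under \eqref{eq:weak}, the off-diagonal terms with $q\ge3$ in Eq.~\eqref{eq:Q} vanish, so that
\begin{equation}
Q^{k\ell}=\mu_1^2\Sigma^{k\ell}+\Big(\sum_{q\ge2}\mu_q^2\Big)W^{k\ell}+\frac{\mu_2^2}N\sum_{i\ne j}w_i^kU_{ij}^2w_j^\ell+o(1).
\end{equation}
The first two terms are the covariance given in Ref.~\cite{hmm}. If $\mu_2=0$, for instance if $f$ is odd, the original GEP therefore holds for all bounded weights with bounded $\Sigma^{kk}$, without any further balance condition.

If $\mu_2\ne0$, balance is not sufficient. For $K=1$, the balance condition asks that
\begin{equation}\label{eq:balance}
\frac1{\sqrt N}\sum_i(w_i)^nF_{ir_1}\cdots F_{ir_q}=\mathcal O(1)
\end{equation}
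for each fixed $n,q\ge1$ and distinct $r_1,\dots,r_q$. This makes the off-diagonal entries of $\Lambda^1$ of order $1/D$, which still allows an eigenvalue of order one. Appendix~\ref{app:counter} constructs bounded weights and features with $U_{ij}=\mathcal O(D^{-1/2})$ that satisfy \eqref{eq:balance}, and for which $\lambda$ is not asymptotically Gaussian.

\subsection{Students of growing width}

Let $\mathcal W_2(X,G)^2$ be the minimum of $\EE|X-G|^2$ over all couplings. This distance depends on the scale of the fields, so we normalise them.

\begin{theorem}[GEP for wide networks]\label{thm:wide}
Assume \eqref{eq:F} and \eqref{eq:f}, and let $W^{k\ell}=\delta_{k\ell}$ and $T^{mn}=\delta_{mn}$. For all $N,D,K,M$,
\begin{equation}
\mathcal W_2(X,G)\le C\sqrt{K+M}\;\vartheta_f(\eps),
\end{equation}
where $C$ depends only on $f,\kappa,\rho$, and $\vartheta_f(\eps)\to0$ as $\eps\to0$. If $|f(x)-f(y)|\le C'|x-y|^s$ for $|x-y|\le1$ and some $s\in(0,1]$, one can take $\vartheta_f(\eps)=\eps$. For $f=\mathrm{sgn}$, one can take $\vartheta_f(\eps)=\eps\log(2/\eps)$.
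\end{theorem}

The proof is given in Appendix~\ref{app:wide}. Suppose that $\eps^2=\mathcal O(K/N)$ and $M\le K$. The mean squared error per field then vanishes for all $K=o(N)$. For H\"older continuous $f$, the total error vanishes for $K=o(\sqrt N)$.

Both thresholds are sharp. Take $U=I$ and ReLU folding, and let each unit give equal weights to its own block of $N/K$ components. Each $\lambda^k$ has a third cumulant of order $\eps=\sqrt{K/N}$ and a bounded fourth central moment. By the Cauchy--Schwarz inequality, it is at distance at least $c\eps$ from its Gaussian. Summing over $k$ gives $\mathcal W_2(X,G)^2\ge cK^2/N$.

\section{Concluding perspectives}

The local fields of the hidden manifold model approach a Gaussian as fast as sums of independent variables do, even for a discontinuous folding function. Three questions are left open.

\paragraph*{Weights obtained by training.} Our bounds hold for any weights that are independent of the sample. To justify the equations of motion of Ref.~\cite{hmm}, one must also control $\eps$ during training, as well as the averages that contain the gradient.

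\paragraph*{Dependence on the width.} We have not tracked the dependence of the constant in Theorem~\ref{thm:main} on $K+M$. We do not know whether the logarithm in Theorem~\ref{thm:wide} is needed for $f=\mathrm{sgn}$.

\paragraph*{More general folding functions.} The constant $1/25$ is not optimised. Our proof of Theorem~\ref{thm:main} does not cover functions that grow faster than linearly.

\appendix

\section{Functions of correlated Gaussian variables}

In this appendix we assume \eqref{eq:F}, and constants depend only on $\kappa$ and $\rho$. We write $U^{\circ q}$ for the matrix with entries $U_{ij}^q$. The Schur product theorem, applied to $\kappa I-U$ and $U^{\circ(q-1)}$, gives $\|U^{\circ q}\|\le\kappa$ for $q\geq1$. Also $\sum_jU_{ij}^2=(U^2)_{ii}\le\kappa$. For complex variables, $\Var Y=\EE|Y-\EE Y|^2$.

\subsection{Sums over single components}

\begin{lemma}\label{lem:sums}
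For square-integrable functions $r_i$,
\begin{equation}\label{eq:var}
\Var\sum_ir_i(u_i)\le\kappa\sum_i\Var r_i(u_i).
\end{equation}
If the $r_i$ are real, centred and bounded by $2$, then $\log\EE\exp\sum_ir_i(u_i)\le C\sum_i\EE r_i(u_i)^2$. Both bounds use only $\|U\|\le\kappa$.
\end{lemma}

\begin{proof}
For the first bound, expand in Hermite polynomials and use $\|U^{\circ q}\|\le\kappa$. For the second, Theorem~1(i) of Ref.~\cite{cdp} states that $\EE\prod_ig_i(u_i)\le\prod_i\|g_i(u_i)\|_\kappa$ for measurable $g_i\ge0$ whenever $U\preceq\kappa I$. Take $g_i=e^{r_i}$ and use $\EE e^{\kappa r_i}\le1+C\EE r_i^2$.
\end{proof}

\subsection{Sums over pairs of components}

\begin{lemma}\label{lem:pairs}
For $i\ne j$, let $\varphi_{ij}=\varphi_{ji}$ be a square-integrable random variable that depends only on $(u_i,u_j)$. Then
\begin{equation}
\Var\sum_{i<j}U_{ij}\varphi_{ij}\le C\sum_{i\ne j}\Big(U_{ij}^2\|\varphi_{ij}\|_2^2+\big\|\EE[\varphi_{ij}\mid u_i]\big\|_2^2\Big).
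\end{equation}
\end{lemma}

\begin{proof}
We may take $\varphi_{ij}$ real. The $q$th Wiener chaos of $\vc$ is isometric to the space of symmetric tensors of order $q$, with $h_q(e\cdot\vc)$ corresponding to $e^{\otimes q}$ for unit vectors $e$. Conditional expectation given $u_i$ corresponds to projection onto $e_i^{\otimes q}$.

Fix $q\ge1$ and let $\mathsf T_{ij}$ be the tensor of the $q$th chaos of $\varphi_{ij}$. It is a tensor over the plane spanned by $e_i$ and $e_j$. Let $\mathsf R_{ij}$ be its contraction in the first slot with the dual basis vector $(e_i-U_{ij}e_j)/(1-U_{ij}^2)$. Then $\mathsf R_{ij}$ is a symmetric tensor of order $q-1$ over the same plane, $|\mathsf R_{ij}|\le C|\mathsf T_{ij}|$, and $\mathsf T_{ij}=e_i\otimes\mathsf R_{ij}+e_j\otimes\mathsf R_{ji}$. Hence
\begin{equation}\label{eq:peel}
\Big|\sum_{i<j}U_{ij}\mathsf T_{ij}\Big|^2=\Big|\sum_ie_i\otimes\sum_{j\ne i}U_{ij}\mathsf R_{ij}\Big|^2\le\kappa\sum_i\Big|\sum_{j\ne i}U_{ij}\mathsf R_{ij}\Big|^2 .
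\end{equation}

Fix $i$, view $\mathsf R_{ij}$ as a function of $(u_i,u_j)$ in the chaos of order $q-1$, and condition on $u_i$. The variables $(u_j-U_{ij}u_i)/(1-U_{ij}^2)^{1/2}$, $j\neq i$, are standard normal and independent of $u_i$. Their covariance has norm at most $\kappa/(1-\rho^2)$. By \eqref{eq:var}, the expected conditional variance of $\sum_{j\ne i}U_{ij}\mathsf R_{ij}$ is at most $C\sum_{j\neq i}U_{ij}^2|\mathsf T_{ij}|^2$.

The conditional mean is $h_{q-1}(u_i)\sum_{j\ne i}U_{ij}\theta_{ij}$, where $\theta_{ij}=\langle\mathsf R_{ij},e_i^{\otimes(q-1)}\rangle$. Its second moment is at most $\kappa\sum_{j\neq i}\theta_{ij}^2$. By the definition of $\mathsf R_{ij}$,
\begin{equation}
|\theta_{ij}|\le C|\langle\mathsf T_{ij},e_i^{\otimes q}\rangle|+C|U_{ij}||\mathsf T_{ij}| .
\end{equation}
So \eqref{eq:peel} is at most $C\sum_{i\ne j}(U_{ij}^2|\mathsf T_{ij}|^2+\langle\mathsf T_{ij},e_i^{\otimes q}\rangle^2)$. Summing over $q$ proves the lemma.
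\end{proof}

To apply this to products, put $\|r\|_*^2=\EE[|r(g)|^2e^{\rho g^2/2}]$. Here and below, $g$ is a standard normal variable. Since $\rho<1$, we have $\|r-\EE r(g)\|_*\le C\|r\|_*$.

\begin{lemma}\label{lem:prod}
Let $\varphi=r(u_i)\tilde r(u_j)$ with $i\ne j$ and $\EE\tilde r(g)=0$. Then $U_{ij}^2\|\varphi\|_2^2+\|\EE[\varphi\mid u_i]\|_2^2$ is at most $CU_{ij}^2\|r\|_*^2\|\tilde r\|_*^2$. It is also at most $2U_{ij}^2\sup|r|^2\,\|\tilde r(g)\|_2^2$.
\end{lemma}

\begin{proof}
Conditioning on $u_i$ multiplies the $q$th Hermite coefficient of $\tilde r$ by $U_{ij}^q$, which gives the second bound. For the first, the density of $(u_i,u_j)$ with respect to the product measure is Mehler's kernel at $s=U_{ij}$,
\begin{equation}
\sum_{q\ge0}s^qh_q(x)h_q(y)=\frac1{\sqrt{1-s^2}}\exp\frac{2sxy-s^2(x^2+y^2)}{2(1-s^2)}\le Ce^{\rho(x^2+y^2)/2}.
\end{equation}
This bounds $\|\varphi\|_2$. The Cauchy--Schwarz inequality and the same identity at $s=\rho^2$, $y=x$ give
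\begin{equation}
\big|\EE[\tilde r(u_j)\mid u_i=x]\big|^2\le\|\tilde r(g)\|_2^2\,\frac{U_{ij}^2}{\rho^2}\sum_{q\geq1}\rho^{2q}h_q(x)^2\le CU_{ij}^2\|\tilde r\|_*^2\,e^{\rho^2x^2/(1+\rho^2)} .
\end{equation}
We conclude with $\rho^2/(1+\rho^2)\le\rho/2$.
\end{proof}

\section{Derivation of the Berry--Esseen bound}
\label{app:main}

\subsection{First steps}
\label{app:first}

Affine maps do not increase $\dc$. We may therefore centre $f$ and replace the student and teacher weights by orthonormal bases of their spans. After rescaling,
\begin{equation}\label{eq:white}
X=\Big(\sum_i\omega_if(u_i),\ \Theta\vc\Big),\qquad\sum_i\omega_i\omega_i^\top=I_K,\quad|\omega_i|\le\eps,\quad\Theta\Theta^\top=I_M .
\end{equation}
Let $d=K+M$. For $\xi=(\alpha,\zeta)\in\mathbb C^K\times\mathbb C^M$ we write $z_i=\alpha\cdot\omega_i$ and $y_i=\zeta\cdot\Theta e_i$, where the dot is bilinear. Then
\begin{equation}\label{eq:zy}
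|z_i|\le\eps|\alpha|,\qquad\sum_i|z_i|^2=|\alpha|^2,\qquad\sum_i|y_i|^2\le\kappa|\zeta|^2 .
\end{equation}

If $f$ is almost everywhere affine, then $X$ is Gaussian. Otherwise $f$ is not a polynomial, because it grows at most linearly. Fix $q_0\ge2$ with $\kappa\rho^{q_0-2}\le1/2$, so that $\mu_*^2=\sum_{q\ge q_0}\mu_q^2>0$. Until the last paragraph of this appendix, the constants $c,C>0$ depend only on $d,\kappa,\rho$, a lower bound on $\mu_*$, and, in case (ii), on $R$.

Let $\vc(t)$ be a standard Brownian motion with $\vc(1)=\vc$ and filtration $\mathcal F_t$, and let $u_i(t)=e_i\cdot\vc(t)$. The lemmas above apply to $u_i(t)/\sqrt t$. For $t<1$ define
\begin{equation}
f_t(x)=\EE f(x+\sqrt{1-t}\,g),\qquad a_t=f_t',\qquad\sigma_t(x)^2=\Var f(x+\sqrt{1-t}\,g).
\end{equation}
Gaussian integration by parts gives $|a_t|\le\sigma_t/\sqrt{1-t}$. Writing $u(t)$ for any one of the $u_i(t)$, the variance not yet revealed at time $t$ is
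\begin{equation}
v_t=\EE\sigma_t(u(t))^2=\int_t^1\EE a_s(u(s))^2\dd s=\sum_{q\geq 1}\mu_q^2(1-t^q).
\end{equation}
It decreases continuously to zero, and $c(1-t)\le v_t\le C$.

The martingale $X_t=\EE[X\mid\mathcal F_t]$ satisfies $\dd X_t=J_t\,\dd\vc(t)$, where $J_t^\top\xi=\sum_iz_ia_t(u_i(t))e_i+\Theta^\top\zeta$. The covariance of $X-X_t$ is $V_t=\int_t^1\EE J_sJ_s^\top\dd s$. We claim that for real $\xi$, with constants that do not depend on $d$,
\begin{equation}\label{eq:V}
c|\xi|_t^2\le\xi\cdot V_t\xi\le C|\xi|_t^2,\qquad\text{where }|\xi|_t^2=v_t|\alpha|^2+(1-t)|\zeta|^2 .
\end{equation}
Indeed, the Hermite expansion gives
\begin{equation}
\xi\cdot V_t\xi=(1-t)\Big|\mu_1\sum_iz_ie_i+\Theta^\top\zeta\Big|^2+\sum_{q\ge2}\mu_q^2(1-t^q)\,z\cdot U^{\circ q}z,
\end{equation}
and the upper bound follows. For $q\ge q_0$, the absolute off-diagonal row sums of $U^{\circ q}$ are at most $1/2$, so $U^{\circ q}\succeq I/2$. As $1-t^q$ increases with $q$, the sum over $q$ is at least $\mu_*^2v_t|\alpha|^2/(2v_0)$. The first term gives $(1-t)|\zeta|^2\le2\,\xi\cdot V_t\xi+2\kappa v_t|\alpha|^2$, which completes the proof of \eqref{eq:V}.

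\subsection{A single component}

For fixed $x$ and $t<1$, let $Y=f(x+\sqrt{1-t}\,g)-f_t(x)$, and put
\begin{equation}
\ell_t(x;z)=\log\EE e^{\ii zY},\qquad\beta_t(x;z)=\ii za_t(x)+\partial_x\ell_t(x;z).
\end{equation}

\begin{lemma}\label{lem:one}
There is an absolute $z_0>0$ such that $\ell_t$ and $\beta_t$ are holomorphic in $z$ near the disc $|z|\le2z_0$, and on this disc
\begin{equation}\label{eq:ell}
|\ell_t|\le\min(1/4,\,C|z|^2\sigma_t^2),\qquad|\ell_t+z^2\sigma_t^2/2|\le C|z|^3\sigma_t^2 .
\end{equation}
There is a function $b_t(x)\ge0$ such that, for $|z|\le z_0$,
\begin{equation}\label{eq:beta}
|a_t|\le Cb_t,\qquad|\beta_t|\le C|z|b_t,\qquad|\beta_t-\ii za_t|\le C|z|^2b_t,
\end{equation}
and, with $\gamma_t=\|b_t(\sqrt t\,\cdot)\|_*^2$,
\begin{equation}\label{eq:gamma}
\int_t^1\EE b_s(u(s))^2\dd s\le Cv_t,\qquad\int_t^1\gamma_s\,\dd s\le Cv_t^{0.91}.
\end{equation}
\end{lemma}

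\begin{proof}
\emph{Moments of $Y$.} View $Y$ as a function of $g$. By \eqref{eq:f}, $|Y(g)|\le2+|g|$, so $\sigma_t\le3$. Suppose that $|Y(g)|\ge3+r$ with $r\ge0$. Then $|g|\ge1+r$, and $g'=g-r\,\mathrm{sgn}(g)$ satisfies $|Y(g')|\ge2$ and $g^2\ge g'^2+r^2$. The map $g\mapsto g'$ is injective and preserves length on this set, so
\begin{equation}
\PP(|Y|\ge3+r)\le e^{-r^2/2}\,\PP(|Y|\ge2)\le e^{-r^2/2}\sigma_t^2 .
\end{equation}
Hence $\EE[Y^2e^{|Y|}]\le C\sigma_t^2$. It follows that $\EE e^{\ii zY}=1-z^2\sigma_t^2/2+\mathcal O(|z|^3\sigma_t^2)$ for $|z|\le1/2$. This gives \eqref{eq:ell} for small $z_0$.

\emph{Definition of $b_t$.} The function $\beta_t$ is the logarithmic $x$-derivative of $\EE e^{\ii zf(x+\sqrt{1-t}g)}$. Therefore
\begin{equation}
\beta_t=\frac{\EE[g(e^{\ii zY}-1)]}{\sqrt{1-t}\;\EE e^{\ii zY}},\qquad|\beta_t|\le\frac{C\sigma_t}{\sqrt{1-t}} .
\end{equation}
Its Taylor series in $z$ starts with $\ii za_t$. Let $b_t^2$ be the average of $|\beta_t|^2$ over the circle $|z|=2z_0$. Cauchy's estimates give \eqref{eq:beta}, and $b_t\le C\sigma_t/\sqrt{1-t}$.

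\emph{The unweighted integral.} Along $x=u(s)$, both $f_s$ and $\exp(\ii zf_s+\ell_s)$ are martingales. It\^o's formula gives $\dd\ell_s=(\beta_s-\ii za_s)\dd u(s)-\frac12\beta_s^2\dd s$. Apply It\^o's formula to $|\ell_s|^2$ on $[t,t']$ with $t'<1$, where all integrands are bounded. Writing $\EE_t$ for expectation given $\mathcal F_t$, and using \eqref{eq:ell} and $\EE_t\sigma_{t'}^2\le\sigma_t^2$,
\begin{equation}
\EE_t\int_t^{t'}|\beta_s-\ii za_s|^2\dd s\le\EE_t|\ell_{t'}|^2+\EE_t\int_t^{t'}|\ell_s||\beta_s|^2\dd s\le C\sigma_t^2+\frac14\EE_t\int_t^{t'}|\beta_s|^2\dd s .
\end{equation}
Now $|\beta_s|^2\le2|\beta_s-\ii za_s|^2+2|z|^2a_s^2$ and $\EE_t\int_t^1a_s^2\dd s=\sigma_t^2$, so the last term can be absorbed. Letting $t'\to1$ and averaging over the circle, we find that $I_t=\int_t^1b_s(u(s))^2\dd s$ satisfies $\EE_tI_t\le C\sigma_t^2\le C$. Thus $\EE I_t\le Cv_t$, and also
\begin{equation}
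\EE I_t^2=2\,\EE\int_t^1b_s^2\,\EE_sI_s\,\dd s\le Cv_t .
\end{equation}

\emph{The weighted integral.} For $s\le1/2$ we have $\gamma_s\le C$ and $v_s\ge c$, so we may assume $t\ge1/2$.

In case (i), the weight $\exp(\rho u(s)^2/2s)$ is at most $\Omega=\exp(\rho\sup_{s\le1}u(s)^2)$. Since $\rho/0.09<1/2$, the reflection principle shows that $\Omega\in L^{1/0.09}$. H\"older's inequality gives
\begin{equation}
\int_t^1\gamma_s\dd s\le\EE[\Omega I_t]\le C\big(\EE I_t^{1/0.91}\big)^{0.91}\le C(\EE I_t+\EE I_t^2)^{0.91}\le Cv_t^{0.91}.
\end{equation}

In case (ii), $|f(x+h)-f(x)|\le(R+2)|h|$ for $|x|\ge R+1$ and all $h$. Hence
\begin{equation}\label{eq:far}
\sigma_s(x)\le C\sqrt{1-s},\qquad|a_s(x)|+b_s(x)\le C\qquad(|x|\ge R+1).
\end{equation}
For $|x|\le R+1$ the weight is bounded. So $\gamma_s\le C(\EE b_s(u(s))^2+1)$, and the integral is at most $Cv_t\le Cv_t^{0.91}$.
\end{proof}

\subsection{An exact formula for the characteristic function}

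For $\eps|\alpha|\le z_0$, write $\ell_i=\ell_t(u_i(t);z_i)$ and $\beta_i=\beta_t(u_i(t);z_i)$. Similarly, $a_i,b_i,\sigma_i$ are $a_t,b_t,\sigma_t$ evaluated at $u_i(t)$. Define
\begin{align}
H_t(\xi)&=\sum_{i<j}U_{ij}\beta_i\beta_j+\ii\sum_iy_i\beta_i,\\
\Phi_t(\xi)&=-\frac{1-t}2\,\zeta\cdot\zeta+\sum_i\ell_i+\int_t^1\EE H_s(\xi)\,\dd s,\\
\Psi_t(\xi)&=e^{\Phi_t(\xi)}\big(H_t(\xi)-\EE H_t(\xi)\big).
\end{align}
By Lemma~\ref{lem:one}, the integral converges absolutely and all three functions are holomorphic for $\eps|\alpha|<z_0$.

Let $\xi$ be real. Up to the deterministic factor $\exp\int_t^1\EE H_s\dd s$, the process $\mathcal Z_t=\exp(\ii\xi\cdot X_t+\Phi_t)$ is the product of the bounded martingales $\EE_te^{\ii\zeta\cdot\Theta\vc}$ and $\EE_te^{\ii z_if(u_i)}$, $i\le N$. Their relative increments are $\ii\zeta\cdot\Theta\,\dd\vc(t)$ and $\beta_i\,\dd u_i(t)$. The cross-variations of distinct factors add up to $H_t\,\dd t$, so the drift of $\mathcal Z_t$ is $\mathcal Z_t(H_t-\EE H_t)\dd t$. Moreover, $X_0=0$, and $\mathcal Z_t\to e^{\ii\xi\cdot X}$ boundedly as $t\to1$. Hence
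\begin{equation}\label{eq:exact}
\EE e^{\ii\xi\cdot X}=e^{\Phi_0(\xi)}+\int_0^1\EE\big[e^{\ii\xi\cdot X_t}\Psi_t(\xi)\big]\dd t .
\end{equation}

\begin{lemma}\label{lem:symbol}
There is $c_1\in(0,z_0)$ such that, for complex $\xi$ with $\eps|\alpha|\le c_1$,
\begin{align}
|\EE\Phi_t+\tfrac12\xi\cdot V_t\xi|&\le C\eps|\alpha|\,|\xi|_t^2,\label{eq:mean}\\
\|\Psi_t(\xi)\|_{4/3}&\le C\eps\,(|\alpha|^2\gamma_t+|\zeta|^2)\exp\big(-c|\mathrm{Re}\,\xi|_t^2+C|\mathrm{Im}\,\xi|_t^2\big),\label{eq:Psi}\\
|e^{\Phi_0}-e^{-\xi\cdot V_0\xi/2}|&\le C\eps|\xi|^3\exp\big(-c|\mathrm{Re}\,\xi|^2+C|\mathrm{Im}\,\xi|^2\big).\label{eq:lead}
\end{align}
\end{lemma}

\begin{proof}
Replacing $\ell_i$ by $-z_i^2\sigma_i^2/2$ and $\beta_i$ by $\ii z_ia_i$ turns $\EE\Phi_t$ into exactly $-\xi\cdot V_t\xi/2$. By \eqref{eq:zy} and \eqref{eq:ell}, the first replacement costs at most $C\eps|\alpha|^3v_t$. By \eqref{eq:beta} and $\|U-I\|\le\kappa$, the second changes $H_s$ by at most $C\eps|\alpha|(\sum_i|z_i|^2b_i^2+|\zeta|^2)$. The first bound in \eqref{eq:gamma} then gives \eqref{eq:mean}, for all $\eps|\alpha|\le z_0$. Since $\Phi_0$ is deterministic, \eqref{eq:lead} follows from \eqref{eq:mean}, \eqref{eq:V} and $|e^x-1|\le|x|e^{|x|}$ when $c_1$ is small.

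Next apply the exponential bound of Lemma~\ref{lem:sums} to $r_i=4\,\mathrm{Re}(\ell_i-\EE\ell_i)$. We have $\sum_i\EE r_i^2\le C\sum_i|z_i|^4v_t\le Cc_1^2|\xi|_t^2$. Together with \eqref{eq:mean} and \eqref{eq:V}, this gives, for small $c_1$,
\begin{equation}\label{eq:ePhi}
\|e^{\Phi_t}\|_4\le\exp\big(-c|\mathrm{Re}\,\xi|_t^2+C|\mathrm{Im}\,\xi|_t^2\big).
\end{equation}

Finally, let $\tilde\beta_i=\beta_i-\EE\beta_i$. Up to a constant, $H_t$ equals
\begin{equation}
\sum_i\big((U-I)\EE\beta+\ii y\big)_i\,\tilde\beta_i+\sum_{i<j}U_{ij}\tilde\beta_i\tilde\beta_j .
\end{equation}
As a function of $u_i(t)/\sqrt t$, each $\tilde\beta_i$ has $\|\tilde\beta_i\|_*^2\le C|z_i|^2\gamma_t\le C\eps^2|\alpha|^2\gamma_t$. By \eqref{eq:var}, the first sum has variance at most $C\eps^2|\alpha|^2\gamma_t(|\alpha|^2\gamma_t+|\zeta|^2)$. By Lemmas~\ref{lem:pairs} and~\ref{lem:prod}, the second has variance at most
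\begin{equation}
C\gamma_t^2\sum_{i\ne j}U_{ij}^2|z_i|^2|z_j|^2\le C\eps^2|\alpha|^4\gamma_t^2 .
\end{equation}
So $\|H_t-\EE H_t\|_2\le C\eps(|\alpha|^2\gamma_t+|\zeta|^2)$. H\"older's inequality and \eqref{eq:ePhi} give \eqref{eq:Psi}.
\end{proof}

\subsection{From characteristic functions to convex sets}

\paragraph{Smoothing.} Let $L=c_1/(4\sqrt d\,\eps)$. We may assume $L\ge2$, since the theorem is trivial otherwise. Let $Z$ be an independent vector with an even Schwartz density $p$ whose Fourier transform $\hat p$ is supported in the unit ball. We use the classical smoothing inequality~\cite{br}
\begin{equation}\label{eq:smooth}
\dc(X,G)\le2\,\dc(X+Z/L,\,G+Z/L)+C/L,
\end{equation}
whose proof we recall. For convex $A$, the sets $A^s=\{\dist(\cdot,A)\le s\}$ and $A^{-s}=\{\dist(\cdot,A^{\mathsf c})>s\}$ are convex. A Gaussian with covariance at least $cI$ gives $A^s\setminus A^{-s}$ mass at most $Cs$~\cite{ball}. Choose $r$ with $\PP(|Z|\le r)=3/4$ and put $s=r/L$. If $|Z|\le r$, then $A\subset A^s-Z/L\subset A^{2s}$. Conditioning on $Z$ shows that the smoothed distance is at least
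\begin{equation}
\tfrac34\big(\PP(X\in A)-\PP(G\in A)-Cs\big)-\tfrac14\dc(X,G).
\end{equation}
Using $A^{-s}$ gives the same bound with the two probabilities exchanged. Taking the supremum over $A$ gives \eqref{eq:smooth}.

It suffices to bound the smoothed distance on bounded convex sets $A$. For these,
\begin{equation}\label{eq:inv}
\PP(X+Z/L\in A)-\PP(G+Z/L\in A)=\int\widehat{1_A}(\xi)\,\hat p(\xi/L)\big(\EE e^{\ii\xi\cdot X}-e^{-\xi\cdot V_0\xi/2}\big)\frac{\dd\xi}{(2\pi)^d},
\end{equation}
and we substitute \eqref{eq:exact} on the right.

\paragraph{The leading term.} We use the following fact twice. Let $S$ be a random smooth function of compact support, and suppose that all its derivatives of order at most $d+1$ have $L^{4/3}$ norm at most $Be^{-c|\xi|^2}$. Integration by parts shows that its inverse Fourier transform $k$ satisfies $\|k(x)\|_{4/3}\le CB(1+|x|)^{-d-1}$, so
\begin{equation}\label{eq:kernel}
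\int\|k(x)\|_{4/3}\,\dd x\le CB .
\end{equation}
The left-hand side is unchanged by an invertible linear change of the variable $\xi$.

Apply this to $S=\hat p(\xi/L)(e^{\Phi_0}-e^{-\xi\cdot V_0\xi/2})$. By \eqref{eq:lead} and Cauchy's estimates on polydiscs of radius one, we may take $B=C\eps$. The contribution of this term to \eqref{eq:inv} is $(1_A*k)(0)$, whose modulus is at most $C\eps$.

\paragraph{The remainder.} Take a smooth partition $\sum_{j\ge0}\chi_j^2=1$, where $\chi_0$ is supported in $|\xi|\le2$, and $\chi_j=\chi(2^{-j}\cdot)$ for $j\ge1$ with $\chi$ supported in $1/2\le|\xi|\le2$. Write $\Xi=2^j$. Only indices with $\Xi\le2L$ contribute. Let $\psi_j$ and $k_{j,t}$ be the inverse Fourier transforms of $\chi_j\widehat{1_A}$ and $\chi_j\hat p(\cdot/L)\Psi_t$. The remaining part of \eqref{eq:inv} is $\sum_j\int_0^1\EE(\psi_j*k_{j,t})(X_t)\dd t$. By H\"older's inequality, its modulus is at most
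\begin{equation}\label{eq:rem}
\sum_j\int_0^1\sup_x\|\psi_j(X_t-x)\|_4\int\|k_{j,t}(x)\|_{4/3}\,\dd x\,\dd t .
\end{equation}

To bound the kernel, put $s_1=\min(\Xi,v_t^{-1/2})$, $s_2=\min(\Xi,(1-t)^{-1/2})$ and $\xi'=(\alpha/s_1,\zeta/s_2)$. On the support of $\chi_j\hat p(\cdot/L)$ we have
\begin{equation}
|\xi'|^2\le4+|\xi|_t^2,\qquad(1-t)\Xi^2\le1+C|\xi|_t^2 .
\end{equation}
Around such a point, take the polydisc of radius one in the variable $\xi'$. It lies in the domain of Lemma~\ref{lem:symbol}, because $L+\sqrt K s_1\le3\sqrt d\,L<c_1/\eps$. Its points differ from $\xi$ by at most $\sqrt d$ in the norm $|\cdot|_t$. On this polydisc, \eqref{eq:Psi} therefore gives
\begin{equation}
\|\Psi_t\|_{4/3}\le C\eps\,(s_1^2\gamma_t+\Xi^2)\,e^{-c(1-t)\Xi^2}e^{-c|\xi'|^2}.
\end{equation}
By Cauchy's formula and Minkowski's inequality, the $\xi'$-derivatives of $\Psi_t$ of order at most $d+1$ obey the same bound at the centre. The two cutoffs have bounded $\xi'$-derivatives, since $s_1,s_2\le\Xi\le2L$. So \eqref{eq:kernel} yields
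\begin{equation}\label{eq:kjt}
\int\|k_{j,t}(x)\|_{4/3}\,\dd x\le C\eps\big(\min(\Xi^2,1/v_t)\,\gamma_t+\Xi^2\big)e^{-c(1-t)\Xi^2}.
\end{equation}

For $t\le1/2$, this is at most $C\eps\,\Xi^2e^{-c\Xi^2}$. Since $|\psi_j|\le C$, these times contribute at most $C\eps$ to \eqref{eq:rem}. For the other times, note that $\int_0^1\Xi^2e^{-c(1-t)\Xi^2}\dd t\le C$. Split $[0,1]$ into the interval where $v_t\le\Xi^{-2}$ and the $\mathcal O(j+1)$ intervals where $2^{n-1}\Xi^{-2}<v_t\le2^n\Xi^{-2}$, $n\geq1$. By \eqref{eq:gamma}, the integral of $\min(\Xi^2,1/v_t)\gamma_t$ over each of them is at most $C\Xi^{0.18}$. Altogether,
\begin{equation}\label{eq:master}
\dc(X,G)\le C\eps+C\eps\sum_{j:\,\Xi\le2L}(j+1)\,\Xi^{0.18}\sup_{1/2\le t<1}\ \sup_x\|\psi_j(X_t-x)\|_4 .
\end{equation}

\subsection{Closing the estimate}

Inserting $|\psi_j|\le C$ in \eqref{eq:master} gives the preliminary bound
\begin{equation}\label{eq:prelim}
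\dc(X,G)\le C\eps L^{0.18}\log L\le C\eps^{0.8}.
\end{equation}

We now apply this bound to $X_t$ for $1/2\le t<1$, and let constants depend on $f$. Up to a factor $\sqrt t$ in the teacher fields, $X_t$ has the law \eqref{eq:white} with folding function $x\mapsto f_t(\sqrt t\,x)$. This function satisfies \eqref{eq:f}. Its Hermite coefficients are $\mu_qt^{q/2}$, so its value of $\mu_*^2$ is at least $\sum_{q\ge q_0}2^{-q}\mu_q^2>0$. In case (ii), Eq.~\eqref{eq:far} shows that it satisfies (ii) with a value of $R$ independent of $t$. Hence, uniformly in $t$, the covariance of $X_t$ is at least $cI$, and $X_t$ is within $C\eps^{0.8}$ of its Gaussian in the distance $\dc$. The set $\{\dist(\cdot,\partial A)\le s\}$ is $A^s\setminus A^{-s}$, so for all $x$ and $s>0$,
\begin{equation}
\PP\big(\dist(X_t-x,\partial A)\le s\big)\le C(s+\eps^{0.8}).
\end{equation}
For $j\ge1$, the function $\psi_j$ is the convolution of $1_A$ with a Schwartz function of integral zero at scale $1/\Xi$. Since $1_A$ is constant on the open ball of radius $\dist(x,\partial A)$ around $x$, we have $|\psi_j(x)|\le C(1+\Xi\dist(x,\partial A))^{-1}$. As $\Xi\le C/\eps$, it follows that
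\begin{equation}
\EE|\psi_j(X_t-x)|^4\le C(\Xi^{-1}+\eps^{0.8})\le C\,\Xi^{-0.8}.
\end{equation}
This bound is trivial for $j=0$. The sum in \eqref{eq:master} is therefore at most $C\sum_j(j+1)2^{-0.02j}<\infty$, which proves Theorem~\ref{thm:main}. \qed

\section{Derivation of the criterion}
\label{app:iff}

In this appendix, $\kappa$ is a bound on $\sum_jU_{ij}^2$, so that $\|U^{\circ q}\|\le\kappa$ for $q\ge2$. Fix $k$ and let $z_i=w_i^k/\sqrt N$. The $q$th chaos of $\lambda^k$ has tensor $\mu_q\mathsf T_q$, where $\mathsf T_q=\sum_iz_ie_i^{\otimes q}$. We have $|\mathsf T_1|^2=\Sigma^{kk}$, and $|\mathsf T_q|^2\le\kappa W^{kk}$ for $q\ge2$. So $\lambda^k$ has bounded variance, and its chaos expansion converges in $L^2$ uniformly in $N$.

\subsection{Sufficiency}

By this uniformity, we may truncate the expansion at a fixed order. Pass to a subsequence along which the covariances of all chaos components of $X$ converge. For $1\le r<q$, let $\mathsf M_{q,r}$ be $\mathsf T_q$ written as a $D^r\times D^{q-r}$ matrix. The theorems of Nualart and Peccati~\cite{np} and Peccati and Tudor~\cite{pt} state the following. A vector of chaos variables of fixed orders, with convergent covariance, tends in law to the Gaussian with that covariance if all contractions of each tensor with itself, of orders $1\le r<q$, tend to zero. Here the contractions have norm
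\begin{equation}
\mu_q^2\|\mathsf M_{q,r}^\top\mathsf M_{q,r}\|_{\rm HS}\le\mu_q^2\|\mathsf M_{q,r}\|\,|\mathsf T_q| .
\end{equation}
For $q=2$ we have $\mathsf M_{2,1}=\Lambda^k$, and (b) applies. For $q\ge3$ we may assume $q-r\ge2$ by symmetry. Let $E_r$ be the matrix with rows $e_i^{\otimes r}$. Then $\mathsf M_{q,r}=E_r^\top\mathrm{diag}(z)E_{q-r}$, where $\|E_{q-r}\|^2\le\kappa$ and
\begin{equation}
\|E_r^\top\mathrm{diag}(z)\|^4=\|\mathrm{diag}(z)U^{\circ r}\mathrm{diag}(z)\|^2\le\sum_{i,j}z_i^2z_j^2U_{ij}^2\le\kappa W^{kk}\max_iz_i^2\to0 .
\end{equation}
This proves (a), with the stated covariance.

\subsection{Necessity}

Let $v$ be any sequence of unit vectors and take $\nu=v\cdot\vc$ as a teacher field. For $q\ge2$,
\begin{equation}
\EE[(\lambda^k-\EE\lambda^k)h_q(\nu)]=\mu_q\sum_jz_j(e_j\cdot v)^q .
\end{equation}
The product inside the expectation is bounded in $L^{3/2}$, and its mean vanishes in every Gaussian limit. Under (a), the right-hand side therefore tends to zero for every sequence $v$, and hence uniformly in $v$. For $q=2$, this says that $\mu_2\|\Lambda^k\|\to0$. Now take $q\ge3$ with $\mu_q\ne0$, and $v=e_i$. Uniformly in $i$,
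\begin{equation}
|z_i|\le\Big|\sum_jz_jU_{ij}^q\Big|+\sqrt{\kappa W^{kk}}\max_{j\ne i}|U_{ij}|\to0 .
\end{equation}
This proves (b), and with it Theorem~\ref{thm:iff}. \qed

\subsection{Balanced weights with a non-Gaussian field}
\label{app:counter}

The example has one large eigenvalue in $U$, like Example~2 of Ref.~\cite{get}, but its weights are balanced. Let $p\equiv1\pmod3$ be prime, $D=p$ and $N=p-1$, with indices $i\in\mathbb F_p^\times$ and $r\in\mathbb F_p$. Let $\eta$ be the Legendre symbol. On the three cosets of the cubes in $\mathbb F_p^\times$, set $(s_i,w_i)=(1,1)$, $(-1,1)$ and $(0,-2)$. Define
\begin{equation}
F_{ir}=\theta_i\,\eta(i+r)+s_ip^{-1/4},\qquad\theta_i=\sqrt{\frac{p-s_i^2\sqrt p}{p-1}} .
\end{equation}
We have $\sum_r\eta(i+r)=0$, and $\sum_r\eta(i+r)\eta(j+r)=-1$ for $i\ne j$. Hence the entries of $F$ are bounded, $\sum_rF_{ir}^2=D$, and $U_{ij}=(s_is_j\sqrt p-\theta_i\theta_j)/p=\mathcal O(D^{-1/2})$.

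To check \eqref{eq:balance}, expand the product in the sum over $i$. The term without a Legendre symbol is $p^{-q/4}\sum_iw_i^ns_i^q$. It is zero for $q=1$ and $\mathcal O(\sqrt p)$ for $q\ge2$. In every other term, a non-empty product of symbols $\eta(i+r_l)$ is multiplied by a bounded function of the coset of $i$. Such a term is a bounded linear combination of the sums
\begin{equation}
\sum_i\eta_6\Big(i^{2a}\prod_l(i+r_l)^3\Big),\qquad a=1,2,3,
\end{equation}
where $\eta_6$ is a character of order six. The polynomial has a root of odd multiplicity, so it is not a sixth power. Weil's bound (Theorem~5.41 of Ref.~\cite{ln}) states that each sum is then at most $\sqrt p$ times the number of distinct roots. This proves \eqref{eq:balance}, uniformly in the indices $r_l$. We also have $\sum_iw_i=0$.

For $v=(1,\dots,1)/\sqrt p$, we find $e_i\cdot v=s_ip^{-1/4}$, so $v\cdot\Lambda^1v\to2/3$. Take $f(u)=u^2$. Then $\lambda=\vc\cdot\Lambda^1\vc$ is a centred quadratic form of bounded variance, so each of its moments is bounded. Its fourth cumulant is $48\tr[(\Lambda^1)^4]\ge48(2/3)^4+o(1)$. No subsequence can therefore have a Gaussian limit.

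\section{Derivation of the bound for wide networks}
\label{app:wide}

We use the notation of Appendix~\ref{app:first}, whose constants do not depend on $d=K+M$. Let $Z\sim\mathcal N(0,I_d)$ be independent of the Brownian motion. Set $Y_t=X_t+V_t^{1/2}Z$, so that $Y_0$ has the law of $G$, and set $\Delta_t=J_tJ_t^\top-\EE J_tJ_t^\top$. For smooth $\phi$ of compact support, It\^o's formula and integration by parts in $Z$ give
\begin{equation}
\frac{\dd}{\dd t}\EE\phi(Y_t)=\frac12\EE\tr[\nabla^2\phi(Y_t)\Delta_t]=\frac12\EE\big[\nabla\phi(Y_t)\cdot\Delta_tV_t^{-1/2}Z\big].
\end{equation}
The law of $Y_t$ thus solves a continuity equation with velocity $\frac12\EE[\Delta_tV_t^{-1/2}Z\mid Y_t]$. The Wasserstein speed of such a curve is at most the $L^2$ norm of its velocity (Theorem~8.3.1 of Ref.~\cite{ags}). Also $\EE|Y_\tau-X|^2=2\tr V_\tau\le Cd\,v_\tau$. Hence, for $\tau<1$,
\begin{equation}\label{eq:W2}
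\mathcal W_2(X,G)\le\int_0^\tau\big(\EE\|\Delta_tV_t^{-1/2}\|_{\rm HS}^2\big)^{1/2}\dd t+C\sqrt{d\,v_\tau}.
\end{equation}

Write $J_t=\bar J+\tilde J$, where $\bar J=\EE J_t$ has bounded operator norm. The student block of $\tilde J$ is $\sum_i(a_i-\mu_1)\omega_ie_i^\top$, with $a_i=a_t(u_i(t))$, and its teacher block is zero. Let $\bar a_t=\sup_x|a_t(x)|$. Applying \eqref{eq:var} to each entry gives
\begin{equation}
\EE\|\tilde J\bar J^\top\|_{\rm HS}^2\le\kappa\bar a_t^2\sum_i|\omega_i|^2|\bar Je_i|^2\le C\eps^2d\,\bar a_t^2 .
\end{equation}
For each entry of $\tilde J\tilde J^\top$, apply \eqref{eq:var} to the terms with $i=j$. Apply Lemma~\ref{lem:pairs} and the second bound of Lemma~\ref{lem:prod} to the terms with $i\ne j$. This gives
\begin{equation}
\EE\|\tilde J\tilde J^\top-\EE\tilde J\tilde J^\top\|_{\rm HS}^2\le C\bar a_t^2\,\EE a_t(u(t))^2\sum_{i,j}U_{ij}^2|\omega_i|^2|\omega_j|^2\le C\eps^2K\,\bar a_t^2\,\frac{v_t}{1-t}.
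\end{equation}
The last step uses that $\EE a_t(u(t))^2=\sum_qq\mu_q^2t^{q-1}$ increases with $t$, and is therefore at most $v_t/(1-t)$.

By \eqref{eq:V}, $\|V_t^{-1}\|\le C/(1-t)$, and the student block of $V_t^{-1}$ has norm at most $C/v_t$. Since $\tilde J\tilde J^\top$ lives in that block, $\EE\|\Delta_tV_t^{-1/2}\|_{\rm HS}^2\le C\eps^2d\,\bar a_t^2/(1-t)$. Using $|a_t|\le\sigma_t/\sqrt{1-t}$ in \eqref{eq:W2}, we obtain
\begin{equation}
\mathcal W_2(X,G)\le C\sqrt d\,\Big(\eps\int_0^\tau\frac{\sup_x\sigma_t(x)}{1-t}\dd t+\sqrt{v_\tau}\Big).
\end{equation}
If $f$ is H\"older continuous with exponent $s$, then $\sigma_t\le C(1-t)^{s/2}$, and we let $\tau\to1$. In general $\sigma_t\le3$, and the choice $\tau=1-\eps^4$ gives $\vartheta_f(\eps)=\eps\log(1/\eps)+\sqrt{v_{1-\eps^4}}$, which tends to zero. For $f=\mathrm{sgn}$, $v_t$ is proportional to $1-\frac2\pi\arcsin t\le C\sqrt{1-t}$. This proves Theorem~\ref{thm:wide}. \qed

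\end{document}
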